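# Sharp robustness of classifiers to uniform $\ell_p$ noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franceschi, Fawzi and Fawzi bounded the robustness of a linear classifier to noise drawn uniformly from an $\ell_p$ ball in terms of the distance to the decision boundary. Their upper and lower bounds drift apart as the tolerated error probability $\varepsilon$ decreases. We prove bounds whose ratio is $1+O(1/\ln\frac1\varepsilon)$, with explicit constants, for every $p\in[1,\infty]$, every dimension and every weight vector. They follow from one formula that gives the misclassification probability, that is, the relative volume of any cap of any $\ell_p$ ball, within a factor between $1/6$ and $15$. For fixed $p\in(1,\infty)$ the factor tends to $1$ as the dimension grows and the probability vanishes, uniformly over all classifiers. We also treat multi-class classifiers, locally approximately flat boundaries and convex error regions.

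## 1 Introduction

A classifier that processes many noisy inputs should change its decision on very few of them. One therefore wants to know how much noise it tolerates at a small error probability $\varepsilon$, and how this compares with the smallest adversarial perturbation. For a linear classifier with weights $w\in\mathbb R^d$ and noise uniform in an $\ell_p$ ball, the main theorem of Franceschi, Fawzi and Fawzi [1] bounds the ratio of these two quantities:

$$
\zeta_1(\varepsilon)\,d^{1/p}\frac{\|w\|_{p'}}{\|w\|_2}\le\frac{r_{p,\varepsilon}(x)}{\|r_p^*(x)\|_p}\le\zeta_2(\varepsilon)\,d^{1/p}\frac{\|w\|_{p'}}{\|w\|_2}. \tag{1}
$$

Here $\zeta_2/\zeta_1$ has order $\varepsilon^{-1/2}$, and a logarithmic variant is stated for $p>1$. No choice of $\zeta_1(\varepsilon),\zeta_2(\varepsilon)$ keeps this quotient bounded (Section 5), so the factor that depends on $w$ must itself be changed. We obtain the following results.

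- We replace that factor by one for which the constants in (1) become $1-\ln 15/\ln\frac1{2\varepsilon}$ and $1+\ln 6/\ln\frac1{2\varepsilon}$. Nothing is assumed about $p$, $d$ or $w$.
- We determine the misclassification probability itself up to absolute constants, at every noise level. For $1<p<\infty$ our formula is asymptotically exact in high dimension as soon as either the probability is small or no weight dominates.
- We extend the bounds to locally approximately flat boundaries and to several classes. For convex score functions we obtain the probability up to absolute constants with no flatness assumption.

**Related work.** The case $p=2$ of (1) goes back to [2]. Three kinds of results refine (1).

First, the moment estimates of Barthe, Guédon, Mendelson and Naor [3], combined with the comparison of quantiles and moments in [4], give the ratio up to unspecified universal factors. An error of a constant factor in the noise level changes the misclassification probability by at least a power. Second, Klartag's Berry–Esseen inequality [5] gives the probability up to an additive error $C\|w\|_4^4/\|w\|_2^4$, and so does not resolve smaller probabilities. Third, Gantert, Kim and Ramanan [6] proved large deviation principles for projections of $\ell_p$ balls, and Liao and Ramanan [7] found the prefactor. The latter is the closest earlier work. It concerns a fixed $p\in(1,\infty)$, a fixed level on the large deviation scale, and almost every sequence of random directions as $d\to\infty$. Our Theorem 2 is non-asymptotic and covers every $p$, direction and level, and Theorem 3 gives exact asymptotics with no randomness in the direction.

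The worst arrangement of several classes under Gaussian or spherical noise was recently identified in [8, 9]. That is a different question from ours, which concerns each given classifier.

Our formula is a double saddlepoint approximation in the sense of [10], applied to the representation of the $\ell_p$ ball in [3]. Joint exponential tilting of a projection and a norm is also used in [6, 7]. Log-concavity was used to control saddlepoint approximations by Jensen [11], and to estimate volumes of polyhedra by Barvinok and Rudelson [12]. Asymptotic normality of strongly tilted densities is classical [13]. The observation that drives our proofs is that, with one slack variable, the projection and the $p$-th power of the norm have a jointly log-concave law in the plane. All constants then come from planar inequalities.

**Outline.** Section 2 fixes the notation. Sections 3 and 4 state the results for linear and nonlinear classifiers, and Section 5 works out examples. The appendices contain the proofs and the multi-class statement.

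## 2 Definitions and notations

Let $g(x)$ be the label that a classifier assigns to $x\in\mathbb R^d$, and let $v$ be uniform in the unit ball $\mathcal B_p$ of $\ell_p^d$. Following [1], put

$$
r_{p,\varepsilon}(x)=\inf\{|\alpha|:\ \mathbb P\{g(x+\alpha v)\ne g(x)\}\ge\varepsilon\},\qquad
\|r_p^*(x)\|_p=\inf\{\|r\|_p:\ g(x+r)\ne g(x)\}.
$$

Throughout, $\frac1p+\frac1{p'}=1$, $0<\varepsilon<\frac12$ and $h=\ln\frac1{2\varepsilon}$. We write $Q(s)$ for the probability that a standard Gaussian variable exceeds $s$. For $w\neq0$ and $t\ge0$, let

$$P_w(t)=\mathbb P\{w^Tv>t\}.$$

Let $\psi(y)=|y|^p/p$. For $p=\infty$, let $\psi$ be $0$ on $[-1,1]$ and $+\infty$ elsewhere. Define

$$\Lambda(\theta)=\ln\frac{\int e^{\theta y-\psi(y)}\,dy}{\int e^{-\psi(y)}\,dy}.$$

For $p=1,2,\infty$ this is $-\ln(1-\theta^2)$, $\theta^2/2$ and $\ln(\sinh\theta/\theta)$ respectively. Let $\bar\lambda=1/\|w\|_\infty$ if $p=1$, and $\bar\lambda=\infty$ otherwise. For $0\le\lambda<\bar\lambda$, set

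$$
K(\lambda)=\sum_{i=1}^d\Lambda(\lambda w_i),\qquad A=\lambda K'(\lambda),\qquad B=\lambda^2K''(\lambda),
$$

$$
n=1+\frac dp,\qquad m=n+\frac Ap,\qquad V=m+\frac{A+B}{p^2},\qquad \beta=\sqrt{B-\frac{(A+B)^2}{p^2V}},\qquad \tau(\lambda)=\frac{K'(\lambda)}{(pm)^{1/p}}.
$$

For $p=\infty$ we read $1/p=0$ and $(pm)^{1/p}=1$. Lemma 3 shows that $\beta$ is real and that $\tau$ is an increasing bijection from $[0,\bar\lambda)$ onto $[0,\|w\|_{p'})$. Our estimate of $P_w$ is

$$
\boxed{\ \widehat P_w(\tau(\lambda))=e^{K(\lambda)-A/p'}\Big(\frac nm\Big)^{d/p}\sqrt{\frac nV}\;e^{\beta^2/2}Q(\beta)\ } \tag{2}
$$

with $\widehat P_w(t)=0$ for $t\ge\|w\|_{p'}$. For a given $\lambda$, it depends on the weights only through the three sums $K$, $A$ and $B$.

Finally, let $\hat t_\varepsilon=\tau(\lambda)$ be any solution of $\widehat P_w(t)=\varepsilon$. One exists by Appendix B.1. Define

$$
R_\varepsilon(w)=\frac{\|w\|_{p'}}{\hat t_\varepsilon}=(d+p+A)^{1/p}\,\frac{\|w\|_{p'}}{\sum_i w_i\Lambda'(\lambda w_i)} .
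$$

This takes the place of $d^{1/p}\|w\|_{p'}/\|w\|_2$.

## 3 Robustness of linear classifiers

In this section $f(x)=w^Tx+b$ with $w\ne0$, the label is determined by whether $f>0$, and $x$ satisfies $f(x)\ne0$. Several classes are treated in Appendix D.

### 3.1 Uniform $\ell_p$ noise

**Theorem 1.** *For all $p\in[1,\infty]$, $d\ge1$, $w\neq0$ and $\varepsilon\in(0,\frac12)$,*

$$
\Big(1-\frac{\ln 15}{h}\Big)R_\varepsilon(w)\ \le\ \frac{r_{p,\varepsilon}(x)}{\|r_p^*(x)\|_p}\ \le\ \Big(1+\frac{\ln 6}{h}\Big)R_\varepsilon(w).
$$

The lower bound is positive for $\varepsilon<1/30$. The ratio lies in $[0.30,1.46]\,R_\varepsilon(w)$ at $\varepsilon=10^{-2}$, and in $[0.79,1.14]\,R_\varepsilon(w)$ at $\varepsilon=10^{-6}$.

Noise of size $\alpha>0$ changes the label with probability $P_w(|f(x)|/\alpha)$. Theorem 1 is a consequence of the following estimate of this probability.

**Theorem 2.** *For all $p\in[1,\infty]$, $d\ge1$, $w\ne0$ and $t\ge0$,*

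$$\tfrac16\,\widehat P_w(t)\le P_w(t)\le 15\,\widehat P_w(t).$$

Thus one formula covers the Gaussian range, moderate and large deviations, and noise barely large enough to reach the decision boundary.

### 3.2 High dimension

The constants disappear in high dimension, even if a few weights dominate the others.

**Theorem 3.** *Let $p\in(1,\infty)$ and $\kappa>0$. There is $\delta=\delta(p,\kappa)>0$ such that*

$$e^{-\kappa}\,\widehat P_w(t)\le P_w(t)\le e^{\kappa}\,\widehat P_w(t)$$

*whenever $d\ge1/\delta$ and $\min\{\widehat P_w(t),\ \|w\|_\infty/\|w\|_2\}\le\delta$. Consequently, if $d\ge1/\delta$ and $\min\{\varepsilon,\ \|w\|_\infty/\|w\|_2\}\le\delta$, then*

$$\Big(1-\frac\kappa h\Big)R_\varepsilon(w)\le\frac{r_{p,\varepsilon}(x)}{\|r_p^*(x)\|_p}\le\Big(1+\frac\kappa h\Big)R_\varepsilon(w).$$

*For $p=\infty$, both conclusions hold for all $t$ and $\varepsilon$ when $\|w\|_\infty/\|w\|_2\le\delta(\infty,\kappa)$.*

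For $p\in\{1,\infty\}$, a small probability alone does not suffice (Section 5).

## 4 Robustness of nonlinear classifiers

### 4.1 Locally approximately flat boundaries

We use the model of [1] in the following form. Let $0\le\gamma<1$. A classifier is *$(\gamma,\eta)$-LAF at $x$ with normal $w\ne0$* if, for all $\|y\|_p\le\eta$,

$$
\begin{aligned}
w^Ty<(1-\gamma)\|w\|_{p'}\|r_p^*(x)\|_p&\ \Longrightarrow\ g(x+y)=g(x),\\
w^Ty>(1+\gamma)\|w\|_{p'}\|r_p^*(x)\|_p&\ \Longrightarrow\ g(x+y)\ne g(x).
\end{aligned}
$$

For a smooth boundary, $w$ is the normal at the boundary point closest to $x$.

**Theorem 4.** *Suppose that the classifier is $(\gamma,\eta)$-LAF at $x$ with normal $w$, and that $\eta\ge(1+\gamma)(1+\frac{\ln6}h)R_\varepsilon(w)\|r_p^*(x)\|_p>0$. Then*

$$
(1-\gamma)\Big(1-\frac{\ln 15}{h}\Big)R_\varepsilon(w)\le\frac{r_{p,\varepsilon}(x)}{\|r_p^*(x)\|_p}\le(1+\gamma)\Big(1+\frac{\ln 6}{h}\Big)R_\varepsilon(w).
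$$

### 4.2 Convex error regions

If the boundary bends away from $x$, its curvature need not be small. Let $f:\mathbb R^d\to\mathbb R$ be convex with $f(x)>0$, so that the label changes on $\{f\le0\}$. Write $\Psi(y)=\sum_i\psi(y_i)$. Let $a=1/p$ for $p<\infty$ and $a=1$ for $p=\infty$, so that $\mathcal B_p=\{\Psi\le a\}$. For $\alpha>0$, define

$$
\Xi(\lambda,\mu)=a\mu+\ln\Big(\frac1{\lambda\mu}\int_{\mathbb R^d}e^{-\lambda f(x+\alpha y)-\mu\Psi(y)}\,dy\Big),\qquad\lambda,\mu>0.
$$

**Theorem 5.** *Let $p\in[1,\infty]$, and suppose that $f$ is negative somewhere in $x+\alpha\mathcal B_p$. Then $\Xi$ has a unique minimizer. With $\Xi$ and its Hessian evaluated there,*

$$
\tfrac13\widetilde P\le\mathbb P\{g(x+\alpha v)\ne g(x)\}\le9\widetilde P,\qquad\text{where}\quad \widetilde P=\frac{e^{\Xi}}{2\pi\operatorname{vol}(\mathcal B_p)\sqrt{\det\nabla^2\Xi}} .
$$

The integral in $\Xi$ is a product of one-dimensional integrals when $f$ is a sum of functions of single coordinates. For $p=2$, a rotation brings every convex quadratic $f$ to this form.

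## 5 Examples

**Euclidean noise.** For $p=2$, $\|w\|_2=1$ and $t<1$, formula (2) reads

$$\widehat P_w(t)=\frac{(1-t^2)^{(d+1)/2}}{\sqrt{1+t^2}}\,e^{\beta^2/2}Q(\beta),\qquad\beta^2=\frac{(d+2)t^2}{1+t^2}.$$

For fixed $t>0$ and $d\to\infty$, this gives the familiar cap asymptotics $(1-t^2)^{(d+1)/2}/(t\sqrt{2\pi d})$.

**The gap in (1).** Take $w=e_1$. For $p=1$ we have $P_w(t)=(1-t)^d/2$ on $[0,1]$. The ratio in (1) is then $1/(1-(2\varepsilon)^{1/d})\sim d/h$ as $d\to\infty$, which forces $\zeta_1\le1/h$. For $p=\infty$ we have $P_w(t)=(1-t)/2$, so the ratio is $1/(1-2\varepsilon)$ and $\zeta_2\ge1$. Hence $\zeta_2/\zeta_1\ge h$ for any constants that depend only on $\varepsilon$.

**The endpoints in Theorem 3.** Keep $w=e_1$ and let $\lambda\to\bar\lambda$. For $p=\infty$ we find $P_w\sim1/(2\lambda)$, $e^{K-A}\sim e/(2\lambda)$ and $\beta\to1$. So $P_w/\widehat P_w\to1/(e^{3/2}Q(1))\approx1.41$ in every dimension.

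For $p=1$, put $s=1-\lambda$. Then $1-\tau\sim ds$, $e^K\sim1/(2s)$, $m\sim1/s$, $V\sim1/s^2$ and $\beta^2\to d$. So

$$\frac{P_w}{\widehat P_w}\to\frac{(d/(d+1))^d}{\sqrt{d+1}\,e^{d/2}Q(\sqrt d)},$$

which tends to $\sqrt{2\pi}/e\approx0.92$ as $d\to\infty$. The first part of Theorem 3 therefore fails at both endpoints.

## 6 Conclusion

Formula (2) gives the robustness of every binary linear classifier to uniform $\ell_p$ noise with a relative error that vanishes with $\varepsilon$, uniformly in $p$ and $d$. We do not claim that the constants $6$ and $15$ are optimal, and Theorem 3 comes without a rate. It would be useful to have such a rate, and an analogue of Theorem 5 for boundaries that bend towards the data point.

## References

1. J.-Y. Franceschi, A. Fawzi, O. Fawzi. Robustness of classifiers to uniform $\ell_p$ and Gaussian noise. AISTATS, 2018. arXiv:1802.07971.
2. A. Fawzi, S.-M. Moosavi-Dezfooli, P. Frossard. Robustness of classifiers: from adversarial to random noise. NIPS, 2016.
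3. F. Barthe, O. Guédon, S. Mendelson, A. Naor. A probabilistic approach to the geometry of the $\ell_p^n$-ball. *Ann. Probab.*, 2005.
4. G. Paouris, E. Werner. Relative entropy of cone measures and $L_p$ centroid bodies. *Proc. London Math. Soc.*, 2012.
5. B. Klartag. A Berry–Esseen type inequality for convex bodies with an unconditional basis. *Probab. Theory Related Fields*, 2009.
6. N. Gantert, S. S. Kim, K. Ramanan. Large deviations for random projections of $\ell^p$ balls. *Ann. Probab.*, 2017.
7. Y.-T. Liao, K. Ramanan. Geometric sharp large deviations for random projections of $\ell_p^n$ spheres and balls. *Electron. J. Probab.*, 2024.
8. A. Mulgund. Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452, 2026.
9. *A proof and some consequences of the spherical cap conjecture.* arXiv:2612.06442, 2026.
10. O. Barndorff-Nielsen, D. R. Cox. Edgeworth and saddle-point approximations with statistical applications. *J. Roy. Statist. Soc. B*, 1979.
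11. J. L. Jensen. Uniform saddlepoint approximations and log-concave densities. *J. Roy. Statist. Soc. B*, 1991.
12. A. Barvinok, M. Rudelson. A quick estimate for the volume of a polyhedron. *Israel J. Math.*, 2024.
13. A. A. Balkema, C. Klüppelberg, S. I. Resnick. Densities with Gaussian tails. *Proc. London Math. Soc.*, 1993.
14. M. Fradelizi. Hyperplane sections of convex bodies in isotropic position. *Beiträge Algebra Geom.*, 1999.
15. M. Meyer, F. Nazarov, D. Ryabogin, V. Yaskin. Grünbaum-type inequality for log-concave functions. *Bull. London Math. Soc.*, 2018.
16. M. Cule, R. Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Statist.*, 2010.

## A Preliminary Results

We use three standard facts. Marginals of log-concave functions are log-concave (Prékopa's theorem). Log-concave densities decay exponentially. A log-concave real variable with mean $0$ and variance $1$ has third absolute moment bounded by a universal constant.

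We also use the following published results, in which $\varphi_k$ is the standard Gaussian density on $\mathbb R^k$.

- **(F1)** [14] A log-concave density $q$ on $\mathbb R$ with mean $0$ and variance $1$ satisfies $\sup q\le1$ and $1/\sqrt{12}\le q(0)\le1/\sqrt2$.
- **(F2)** [15] A log-concave density $q$ on $\mathbb R^k$ with mean $0$ satisfies $\int_0^\infty q(u\xi)\,du\ge e^{-k}\int_{-\infty}^\infty q(u\xi)\,du$ for every unit vector $\xi$.
- **(F3)** [16, Proposition 2] If log-concave densities $q_j$ on $\mathbb R^k$ converge in distribution to $\varphi_k$, then $\sup_z e^{\|z\|_2}|q_j(z)-\varphi_k(z)|\to0$.

For a log-concave density $q$ on $\mathbb R^2$ and $\beta\ge0$, put

$$M(\beta)=\int_0^\infty e^{-\beta u-u^2/2}du=\sqrt{2\pi}\,e^{\beta^2/2}Q(\beta),\qquad\rho(q,\beta)=\frac{2\pi}{M(\beta)}\int_0^\infty e^{-\beta u}q(u,0)\,du .$$

Thus $\rho(\varphi_2,\beta)=1$.

**Lemma 1.** *Let $q$ be a log-concave density on $\mathbb R^2$ with mean $0$ and identity covariance. Then $1/e\le2\pi q(0)\le9$, and $1/6\le\rho(q,\beta)\le13.6$ for all $\beta\ge0$. If such densities $q_j$ converge in distribution to $\varphi_2$, then $\rho(q_j,\beta)\to1$ uniformly in $\beta\geq 0$.*

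*Proof.* Let $\phi$ be log-concave on $[0,\infty)$, with $\phi(0)=c>0$ and integral $H\in(0,\infty)$. The function $\phi(u)-ce^{-cu/H}$ has integral zero. By concavity of $\ln\phi$, it is nonnegative on an initial interval and negative afterwards. Integrating it against monotone functions gives

$$
\int_0^\infty e^{-\beta u}\phi(u)\,du\ge\frac1{\beta/c+1/H},\qquad\int_0^\infty u^3\phi(u)\,du\le\frac{6H^4}{c^3}. \tag{3}
$$

*Pointwise bounds.* Let $X$ have density $q$. By Jensen's inequality, and since the Gaussian maximizes entropy for a given covariance,

$$\ln q(0)\ge\mathbb E\ln q(X)\ge-\ln(2\pi e).$$

Next let $z$ be interior to the support. Let $H_\xi$ be the integral of $q$ over the ray from $z$ in direction $\xi$, and let $H_*=\sup_\xi(H_\xi+H_{-\xi})$. Polar coordinates and (3) give

$$2\le\mathbb E\|X-z\|_2^2\le\frac6{q(z)^3}\int_{S^1}H_\xi^4\,d\xi\le\frac{6\pi H_*^4}{q(z)^3}.$$

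Line integrals of $q$ are values of its one-dimensional marginals. So (F1) gives $H_*\le1$, and $H_*\le1/\sqrt2$ when $z=0$. Hence $q(z)\le(3\pi)^{1/3}<2.12$ and $2\pi q(0)\le2\pi(3\pi/4)^{1/3}<9$.

*Lower bound on $\rho$.* By (F1) and (F2), $\int_0^\infty q(u,0)\,du\ge e^{-2}/\sqrt{12}$. Therefore (3) gives

$$2\pi\int_0^\infty e^{-\beta u}q(u,0)\,du\ge\frac1{e\beta+4.08}.$$

The function $e^{-u^2/2}$ is at most $1$ and has integral $c_0=\sqrt{\pi/2}$ on $[0,\infty)$. Using $1-e^{-s}\le s/(1+s/2)$ for $s\ge0$, we obtain

$$M(\beta)\le\int_0^{c_0}e^{-\beta u}du\le\frac1{\beta/2+1/c_0}.$$

Thus $1/\rho\le\max\{2e,\ 4.08\,c_0\}<6$.

*Upper bound on $\rho$.* For every $s\ge0$,

$$\int_0^sq(u,0)\,du\le\min\{2.12s,\ 1/\sqrt2\}\le2.12\min\{s,\ 0.335\}\le\frac{2.12}{0.98}\int_0^se^{-u^2/2}du .$$

The last step uses $e^{-u^2/2}\ge1-u^2/2$ on $[0,0.335]$. Integrate against $\beta e^{-\beta s}ds$, or let $s\to\infty$ if $\beta=0$. This gives $\rho\le2\pi\cdot2.12/0.98<13.6$.

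*Convergence.* By (F3), $\int_0^\infty e^{-\beta u}|q_j-\varphi_2|(u,0)\,du\le o(1)/(\beta+1)$ uniformly in $\beta$. By (3), $M(\beta)\ge1/(\beta+1)$. ∎

Let $Y_\theta$ have density proportional to $e^{\theta y-\psi(y)}$. Its mean is $\Lambda'(\theta)$ and its variance is $\Lambda''(\theta)$. Let $U_\theta$ be $Y_\theta$ standardized to mean $0$ and variance $1$, and let $W_\theta$ be $\psi(Y_\theta)-\theta Y_\theta$ minus its mean.

**Lemma 2.** *Fix $p\in(1,\infty)$, and let $N$ be a standard Gaussian variable.*

*(a) As $|\theta|\to\infty$, $(U_\theta,W_\theta)\to(N,(N^2-1)/2)$ in distribution and with all moments. Moreover, $\theta\Lambda'(\theta)\sim|\theta|^{p'}$ and $\theta^2\Lambda''(\theta)\sim(p'-1)|\theta|^{p'}$.*

*(b) There are $c_p,C_p>0$ such that $\operatorname{Cov}(U_\theta,W_\theta)\succeq c_pI_2$ and $\mathbb E|U_\theta|^3+\mathbb E|W_\theta|^3\le C_p$ for all $\theta$. Here $\operatorname{Cov}$ denotes the covariance matrix of the pair.*

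*Proof.* (a) By symmetry, let $\theta\to+\infty$. Put $y_0=\theta^{p'-1}$, so that $\psi'(y_0)=\theta$. Put $s^2=1/\psi''(y_0)=(p'-1)\theta^{p'-2}$, and note that $s/y_0\to0$. The variable $\widetilde Y=(Y_\theta-y_0)/s$ has density proportional to $e^{-\omega}$, where

$$\omega(u)=\psi(y_0+su)-\psi(y_0)-\theta su,$$

and $W_\theta=\omega(\widetilde Y)-\mathbb E\,\omega(\widetilde Y)$.

The function $\omega$ is convex, $\omega(0)=\omega'(0)=0$, and $\omega''(u)=|1+su/y_0|^{p-2}\to1$ locally uniformly. Hence $\omega(u)\to u^2/2$. For large $\theta$, convexity gives $\omega(u)\ge|u|/3$ on $|u|\ge1$. Since $\omega^ke^{-\omega}\le C_ke^{-\omega/2}$, dominated convergence shows that $(\widetilde Y,\omega(\widetilde Y))\to(N,N^2/2)$ in distribution and with all moments. All claims in (a) follow.

(b) The moments are continuous in $\theta$. Each covariance matrix is nonsingular, because $\psi$ is not affine. By (a), the third moments have finite limits and the covariance matrix tends to $\operatorname{diag}(1,\frac12)$ as $|\theta|\to\infty$. Compactness finishes the proof. ∎

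## B Robustness of Linear Classifiers to $\ell_p$ Noise

### B.1 Main Theorem

For $0\le\lambda<\bar\lambda$, let $\mathbb P_\lambda$ be the law of a pair $(Y,Z)\in\mathbb R^d\times\mathbb R$ with density proportional to

$$e^{\lambda w^Ty-z}\,\mathbf 1\{\Psi(y)\le z\},\qquad\Psi(y)=\sum_i\psi(y_i).$$

Under $\mathbb P_\lambda$, the coordinates $Y_i$ are independent and distributed as $Y_{\lambda w_i}$. The slack $Z_0=Z-\Psi(Y)$ is a standard exponential variable independent of $Y$.

Let $S=w^TY$. The density above is log-concave, so by Prékopa's theorem $(S,Z)$ has a log-concave density $F_\lambda$ on $\mathbb R^2$. In particular, its covariance matrix is nonsingular.

For $\mu$ near $1$, integrating in $z$ and rescaling $y$ gives

$$\ln\int e^{\lambda w^Ty-\mu z}\,\mathbf 1\{\Psi(y)\le z\}\,dy\,dz=\text{const}-n\ln\mu+K(\lambda\mu^{-1/p}).$$

Differentiating at $\mu=1$, we find that under $\mathbb P_\lambda$

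$$
\mathbb ES=K',\qquad\mathbb EZ=m,\qquad\operatorname{Var}S=K'',\qquad\operatorname{Var}Z=V,\qquad\lambda\,\mathbb E[(S-K')(Z-m)]=\frac{A+B}p.
$$

For $\lambda>0$, the determinant of the covariance matrix is therefore $\beta^2V/\lambda^2$, so $\beta^2>0$. The vector

$$
X=\Big(\frac{\lambda(S-K')-\frac{A+B}{pV}(Z-m)}{\beta},\ \frac{Z-m}{\sqrt V}\Big) \tag{4}
$$

has mean $0$, identity covariance and a log-concave density, which we call $q_\lambda$.

Write $\Gamma(n)=s_n\sqrt{2\pi}\,n^{n-1/2}e^{-n}$. Stirling's bounds give $1\le s_n\le e^{1/(12n)}$.

**Lemma 3.** *The map $\tau$ is an increasing bijection from $[0,\bar\lambda)$ onto $[0,\|w\|_{p'})$. For $0<\lambda<\bar\lambda$,*

$$P_w(\tau(\lambda))=s_n\,\rho(q_\lambda,\beta)\,\widehat P_w(\tau(\lambda)). \tag{5}$$

*Proof.* We have $\tau(0)=0$. For $\lambda>0$,

$$\frac{\lambda\tau'}{\tau}=\frac BA-\frac{A+B}{p^2m}=\frac{\beta^2V}{mA}>0 .$$

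Now let $\lambda\to\bar\lambda$.

- If $p=1$, then $K'\to\infty$, so $\tau=K'/(d+1+\lambda K')\to\|w\|_\infty$.
- If $1<p<\infty$, Lemma 2 gives $A\sim\lambda^{p'}\|w\|_{p'}^{p'}$, so $\tau\sim A^{1/p'}/\lambda\to\|w\|_{p'}$.
- If $p=\infty$, then $\tau=K'\to\|w\|_1$.

This proves the first claim.

Under $\mathbb P_0$, the variable $Z$ has density $\pi_n(z)=z^{n-1}e^{-z}/\Gamma(n)$ on $z>0$. Given $Z=z$, the vector $Y$ is uniform in $(pz)^{1/p}\mathcal B_p$. Take $z=m$ and recall that $(pm)^{1/p}\tau(\lambda)=K'$. Since $F_0(s,z)=e^{K-\lambda s}F_\lambda(s,z)$, we get

$$P_w(\tau(\lambda))=\frac1{\pi_n(m)}\int_{K'}^\infty F_0(s,m)\,ds=\frac{e^{K-A}}{\pi_n(m)}\int_0^\infty e^{-\lambda s}F_\lambda(K'+s,m)\,ds .$$

By the change of variables (4), the last integral equals

$$\frac1{\sqrt V}\int_0^\infty e^{-\beta u}q_\lambda(u,0)\,du=\frac{\rho(q_\lambda,\beta)\,e^{\beta^2/2}Q(\beta)}{\sqrt{2\pi V}} .$$

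Finally, $1/\pi_n(m)=s_n\sqrt{2\pi n}\,(n/m)^{d/p}e^{A/p}$. Multiplying these expressions gives (5). ∎

**Proof of Theorem 2.** Both $P_w$ and $\widehat P_w$ equal $\frac12$ at $t=0$ and vanish for $t\ge\|w\|_{p'}$. In between, apply (5) and Lemma 1, noting that $13.6\,e^{1/12}<15$. ∎

The function $\widehat P_w$ is continuous on $[0,\|w\|_{p'})$, and Theorem 2 shows that it tends to $0$ at the right endpoint. So it is continuous on $[0,\infty)$, and $\hat t_\varepsilon$ exists.

**Proof of Theorem 1.** Let $t_\varepsilon$ be the unique solution of $P_w(t)=\varepsilon$. Then $r_{p,\varepsilon}(x)=|f(x)|/t_\varepsilon$. By Hölder duality, $\|r_p^*(x)\|_p=|f(x)|/\|w\|_{p'}$. Thus

$$\frac{r_{p,\varepsilon}(x)}{\|r_p^*(x)\|_p}=\frac{\|w\|_{p'}}{t_\varepsilon}=\frac{\hat t_\varepsilon}{t_\varepsilon}\,R_\varepsilon(w). \tag{6}$$

By Prékopa's theorem, $D_w(t)=-\ln(2P_w(t))$ is convex. Since $D_w(0)=0$,

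$$D_w(ct)\ge c\,D_w(t)\qquad(c\ge1,\ t\ge0). \tag{7}$$

We have $D_w(t_\varepsilon)=h$, while Theorem 2 gives $h-\ln15\le D_w(\hat t_\varepsilon)\le h+\ln6$.

If $\hat t_\varepsilon\ge t_\varepsilon$, then (7) gives $\hat t_\varepsilon/t_\varepsilon\le D_w(\hat t_\varepsilon)/h\le1+\frac{\ln6}h$. If $\hat t_\varepsilon\le t_\varepsilon$, it gives $\hat t_\varepsilon/t_\varepsilon\ge D_w(\hat t_\varepsilon)/h\ge1-\frac{\ln15}h$. Insert these bounds in (6). ∎

### B.2 Exactness in High Dimension

**Proof of Theorem 3.** The bounds on $r_{p,\varepsilon}$ follow from those on $P_w$ exactly as in the preceding proof. So we only treat $P_w$, and we may assume $t=\tau(\lambda)$ with $\lambda>0$.

Work under $\mathbb P_\lambda$. Put $\theta_i=\lambda w_i$, let $(U_i,W_i)$ be the copy of $(U_{\theta_i},W_{\theta_i})$ built from $Y_i$, and set

$$\sigma_i=\theta_i\sqrt{\Lambda''(\theta_i)/B},\qquad\text{so that}\quad\sum_i\sigma_i^2=1.$$

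First let $1<p<\infty$. If the theorem fails, there is a sequence of triples $(d,w,\lambda)$ along which $|\ln(P_w/\widehat P_w)|>\kappa$, while

$$d\to\infty,\qquad\min\{\widehat P_w(\tau(\lambda)),\ \|w\|_\infty/\|w\|_2\}\to0. \tag{8}$$

Since $s_n\to1$, identity (5) and Lemma 1 give a contradiction once we show that $X$ tends to a standard Gaussian vector along a subsequence. We may assume that $B$ is bounded or tends to infinity.

*Step 1: dominant coordinates are strongly tilted.* We find sets $J\subset\{1,\dots,d\}$ such that

$$|J|\le\sqrt d,\qquad\max_{i\notin J}|\sigma_i|\to0,\qquad\min_{i\in J}|\theta_i|\to\infty, \tag{9}$$

where the last condition is void if $J$ is empty.

If $B\to\infty$, take $J=\{i:\sigma_i^2>\min(B,d)^{-1/2}\}$. The first two conditions are immediate. For $i\in J$ we have $\theta_i^2\Lambda''(\theta_i)=\sigma_i^2B\ge\sqrt B$, which gives the third.

If $B$ is bounded, Lemma 2(a) shows that all $\theta_i$ lie in a fixed compact interval centred at $0$. There $\Lambda''$ lies between two positive constants. Hence $A\le CB$ and $\max_i|\sigma_i|\le C\|w\|_\infty/\|w\|_2$, with $C$ fixed along the sequence. Moreover, $K\ge0$, $(n/m)^{d/p}\ge e^{-A/p}$, $V\le n+2A+B$ and $\beta^2\le B$. So

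$$\widehat P_w(\tau(\lambda))\ge\frac{e^{-A}\,Q(\sqrt B)}{\sqrt{1+2A+B}}$$

is bounded away from $0$. By (8), $\|w\|_\infty/\|w\|_2\to0$, and $J=\emptyset$ satisfies (9).

*Step 2: a well-conditioned pair.* The variables $S$ and $Z$ can be almost perfectly correlated, so we use $S$ and $Z-\lambda S$ instead. Define

$$T=\Big(\frac{S-K'}{\sqrt{K''}},\ \frac{Z-\lambda S-(m-A)}{\sqrt d}\Big)=\sum_{i=1}^d\Big(\sigma_iU_i,\frac{W_i}{\sqrt d}\Big)+\Big(0,\frac{Z_0-1}{\sqrt d}\Big).$$

The summands are independent and centred. By Lemma 2(b), the covariance matrix of $T$ is bounded, and

$$\operatorname{Var}(\xi^TT)\ge c_p\sum_i\big(\xi_1^2\sigma_i^2+\xi_2^2/d\big)=c_p\|\xi\|_2^2\qquad(\xi\in\mathbb R^2).$$

Pass to a subsequence along which this covariance matrix tends to some $\Sigma\succ0$.

*Step 3: the Gaussian limit.* For $i\in J$, let $N_i$ be the standard Gaussian variable obtained from $U_i$ by the quantile transformation. Convergence in distribution together with convergence of second moments implies $L^2$ convergence of the quantile coupling. So (9) and Lemma 2(a) give $\max_{i\in J}\mathbb E(U_i-N_i)^2\to0$. Since also $|J|/d\to0$, the vector $T$ differs by $o(1)$ in $L^2$ from

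$$\sum_{i\in J}(\sigma_iN_i,0)+\sum_{i\notin J}\Big(\sigma_iU_i,\frac{W_i}{\sqrt d}\Big).$$

The first sum is Gaussian and independent of the second. The third absolute moments of the terms of the second sum add up to $O(\max_{i\notin J}|\sigma_i|+d^{-1/2})$, which tends to $0$. Lyapunov's central limit theorem therefore gives $T\to\mathcal N(0,\Sigma)$.

Finally, $X=GT$ for a matrix $G$ with $G\,\mathbb E[TT^T]\,G^T=I_2$. These matrices are bounded by Step 2. Along a further subsequence they converge to a matrix $G_\infty$ with $G_\infty\Sigma G_\infty^T=I_2$. Hence $X\to\mathcal N(0,I_2)$, as required.

*The case $p=\infty$.* Here $Z=Z_0$ is independent of $S$, and $n=m=V=1$. If $q$ is the density of $\sum_i\sigma_iU_i$, then $q_\lambda(u,0)=q(u)/e$. Since $s_1=e/\sqrt{2\pi}$, identity (5) becomes

$$\frac{P_w}{\widehat P_w}=\frac{\int_0^\infty e^{-\beta u}q(u)\,du}{\int_0^\infty e^{-\beta u}\varphi_1(u)\,du}.$$

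The function $\theta^2\Lambda''(\theta)=1-\theta^2/\sinh^2\theta$ is within constant factors of $\min(\theta^2,1)$. With $\theta_*=\lambda\|w\|_\infty$, we have $\min(\theta_i^2,1)\ge\min(\theta_*^2,1)\,\theta_i^2/\theta_*^2$. Hence $\max_i|\sigma_i|\le C\|w\|_\infty/\|w\|_2$ for all $\lambda$, with $C$ universal.

Along any sequence with $\|w\|_\infty/\|w\|_2\to0$, Lyapunov's theorem gives $q\to\varphi_1$ in distribution. By (F3) and $M(\beta)\ge1/(\beta+1)$, the displayed ratio tends to $1$. ∎

## C Robustness of Nonlinear Classifiers

**Proof of Theorem 4.** Put $\Delta=\|w\|_{p'}\|r_p^*(x)\|_p$. For $0<|\alpha|\le\eta$, the LAF condition gives

$$P_w\Big(\frac{(1+\gamma)\Delta}{|\alpha|}\Big)\le\mathbb P\{g(x+\alpha v)\ne g(x)\}\le P_w\Big(\frac{(1-\gamma)\Delta}{|\alpha|}\Big).$$

By Theorem 1 and (6), the assumption on $\eta$ implies $\eta\ge(1+\gamma)\Delta/t_\varepsilon$. Therefore

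$$(1-\gamma)\Delta/t_\varepsilon\le r_{p,\varepsilon}(x)\le(1+\gamma)\Delta/t_\varepsilon.$$

The bounds of Theorem 1 on $\|w\|_{p'}/t_\varepsilon$ finish the proof. ∎

**Proof of Theorem 5.** Define

$$F(s,z)=\operatorname{vol}\{y:\ f(x+\alpha y)\le s,\ \Psi(y)\le a+z\}.$$

The misclassification probability is $F(0,0)/\operatorname{vol}(\mathcal B_p)$. The function $F$ is log-concave by Prékopa's theorem. By continuity, $f$ is negative at an interior point of $x+\alpha\mathcal B_p$, so $F$ is bounded below by a positive constant near the origin. By Fubini's theorem,

$$\Xi(\lambda,\mu)=\ln\int_{\mathbb R^2}e^{-\lambda s-\mu z}F(s,z)\,ds\,dz .$$

The right side is $+\infty$ unless $\lambda,\mu>0$, and we use it to extend $\Xi$ to $\mathbb R^2$.

Since $f$ has an affine minorant, $\Xi(1,\mu)$ is finite for large $\mu$. By Fatou's lemma, $\Xi$ is lower semicontinuous. It tends to $+\infty$ at infinity, by the lower bound on $F$ near the origin. Hence it attains its minimum. The set where $\Xi$ is finite is open, because log-concave densities decay exponentially. On this set $\Xi$ is smooth and strictly convex. So the minimizer is unique, and $\nabla\Xi=0$ there.

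At the minimizer, $e^{-\lambda s-\mu z-\Xi}F(s,z)$ is a log-concave density with mean $0$ and covariance matrix $\nabla^2\Xi$. After a linear change of variables, Lemma 1 gives

$$\frac1e\le2\pi\,e^{-\Xi}F(0,0)\sqrt{\det\nabla^2\Xi}\le9 .\qquad∎$$

## D Generalization to Multi-class Classifiers

Let $f_l(x)=w_l^Tx+b_l$ for $1\le l\le L$, and let $g=\arg\max_lf_l$. Put $k=g(x)$, $a_l=w_l-w_k$ and $\Delta_l=f_k(x)-f_l(x)$, and assume $\Delta_l>0$ for $l\ne k$. Classes $l\ne k$ with $a_l=0$ never win and are discarded. We assume that at least one other class remains.

**Theorem 6.** *Let $p\in[1,\infty]$, and let $\hat r>0$ be any solution of $\sum_{l\ne k}\widehat P_{a_l}(\Delta_l/\hat r)=\varepsilon$. Then*

$$\Big(1-\frac{\ln15}h\Big)\hat r\ \le\ r_{p,\varepsilon}(x)\ \le\ \Big(1+\frac{\ln(6(L-1))}h\Big)\hat r .$$

The coefficient in the lower bound does not depend on the number of classes. For fixed $L$, the quotient of the two bounds tends to $1$ as $\varepsilon\to0$.

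*Proof.* A solution exists, because the sum is continuous in $\hat r$, vanishes for small $\hat r$, and has a limit of at least $\frac12$ at infinity. Put $\varepsilon_l=\widehat P_{a_l}(\Delta_l/\hat r)$. At noise level $\alpha>0$, the misclassification probability lies between $\max_lP_{a_l}(\Delta_l/\alpha)$ and $\sum_lP_{a_l}(\Delta_l/\alpha)$.

For the lower bound, we may assume $c=1-\frac{\ln15}h>0$. Let $0<\alpha<c\hat r$. A class with $\varepsilon_l=0$ contributes nothing. For the other classes, $h_l=\ln\frac1{2\varepsilon_l}\ge h$, and Theorem 2 gives

$$D_{a_l}(\Delta_l/\hat r)\ge h_l-\ln15\ge ch_l.$$

By (7), $D_{a_l}(\Delta_l/\alpha)>h_l$, that is, $P_{a_l}(\Delta_l/\alpha)<\varepsilon_l$. Summing over $l$ shows that the misclassification probability is below $\varepsilon$.

For the upper bound, choose $l$ with $\varepsilon_l\ge\varepsilon/(L-1)$, and put $C=1+\frac{\ln(6(L-1))}h$. Theorem 2 gives $D_{a_l}(\Delta_l/\hat r)\le Ch$. By (7), $D_{a_l}(\Delta_l/(C\hat r))\le h$. So the misclassification probability at noise level $C\hat r$ is at least $\varepsilon$. ∎
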